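# Fixed Coupling Width Suffices for Universal Compressed Coding over a Bounded SNR Range: A State Evolution Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liang, Liang, Ma and Ping proposed spatially coupled compressed coding as a universal scheme for the Gaussian channel, in which one code serves many signal-to-noise ratios (SNRs) through puncturing. Their analysis lets the coupling width grow without bound. We determine how far this can be improved when performance is measured by the state evolution of approximate message passing, the SNR ranges over $(0,S]$, and every slot has at most unit power. We construct binary linear codes whose coupling width is polylogarithmic in $S$ and independent of the gap to capacity. Apart from termination, they approach capacity at all SNRs in the range simultaneously. Width three suffices when $S$ is small.

We also prove two lower bounds. Every code with $n$ slots loses a fraction $\Omega(1/n)$ of capacity at some SNR, so the construction has the optimal order. Coupling by equal-weight repetition, as in the original scheme, loses $\Omega(n^{-1/2})$ for every underlying code.

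**Index Terms**—Compressed coding, approximate message passing, state evolution, analog spatial coupling, universal codes.

## I. Introduction

In compressed coding, a codeword $\mathbf c$ is multiplied by a random matrix, and
$$\mathbf x=\mathbf A\mathbf c$$
is sent over an additive white Gaussian noise channel. Liang, Liang, Ma and Ping [1] studied this scheme under approximate message passing (AMP) with an a posteriori probability (APP) decoder, using state evolution (SE). They showed that a code with a matched transfer curve approaches capacity. The required curve depends on the SNR.

To remove this dependence, [1] uses analog spatial coupling. Each of $K$ codewords is repeated in $W$ consecutive slots, out of $n=K+W-1$, and the rate is adapted by deleting rows of the matrices. The analysis in [1] takes $K,W\to\infty$. Its universality experiment uses $W=3$ and encodes each message afresh for each slot, a change whose benefit is left unexplained there.

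At a single SNR no coupling is needed, because curve matching [1] or power allocation [2], [3] suffices. Coupling results that avoid such tuning use a width that grows as the gap $\epsilon$ to capacity shrinks. This is the case for sparse regression codes [4], [5], LDPC codes [6] and the recent bounded-degree codes of [7]. The guarantee in [5], for example, takes a width of order $1/\epsilon$ and a number of slots of order $1/\epsilon^2$. A residual loss at finite width is known for uniformly coupled sparse regression codes [8] and appears as "wiggles" for LDPC codes [9]. The layered rateless codes of [10] adapt their rate differently, through the number of received blocks.

We ask how small $W$ and $n$ can be when one code must serve every SNR in $(0,S]$. As in [1], the criterion is SE and the power of each slot is at most one. We prove the following.

- **A fixed width suffices.** With a width depending only on $S$, the rate before termination can be any fraction $\beta<1$ of capacity, at all SNRs in the range (Theorem 1). This width is polylogarithmic in $S$, and it can be three for small $S$. The code length still grows as $\beta\to1$.
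- **The best relative gap with $n$ slots is $\Theta(1/n)$ for fixed $S$.** The lower bound covers arbitrary joint encoding across slots. It also shows that the width in Theorem 1 must grow at least like $\log\log S$ (Theorem 2 and Corollary 1).
- **Repetition cannot attain either improvement.** For every underlying code, equal-weight repetition has gap $\Omega(n^{-1/2})$. When $K\ge3W$, it loses $\Omega(1/W)$ even before termination (Theorem 3).

The construction lets the decoding order inside a message vary with the SNR. Decoding two chains along a variable monotone path follows the idea of Arıkan's monotone chain rules [11]. Signal components that depend on overlapping, non-nested parts of a configuration occur in the nonhierarchical random energy model of Bolthausen and Kistler [12]. Our contribution to these ideas is a choice of component powers that solves a continuum of matching conditions exactly.

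## II. Coupled Compressed-Coding Scheme

### A. System Model

Let $s=1/\sigma^2$ be the SNR and $C(s)=\frac12\ln(1+s)$ the capacity. An *$n$-slot code* maps a message $\mathbf d$, uniform on a finite set, to real vectors $\mathbf e_1,\dots,\mathbf e_n$ with $P_j=\mathrm E\|\mathbf e_j\|^2\le1$. The receiver observes
$$\mathbf y_j=\mathbf A_j\mathbf e_j+\sigma\mathbf z_j,\qquad j=1,\dots,n.$$
The matrices $\mathbf A_j$ have $M$ rows, and all entries of $\mathbf A_j$ and $\mathbf z_j$ are independent $\mathcal N(0,1)$ variables. The rate is $H(\mathbf d)/(nM)$ nats per channel use. Puncturing changes $M$ and leaves the code unchanged.

A *width-$W$ scheme* is the following special case. The message consists of $K$ independent messages $d_1,\dots,d_K$. A common encoder maps each to $W$ vectors $\mathbf c_1(d_k),\dots,\mathbf c_W(d_k)$ of total expected energy one. The vector $\mathbf e_j$ is the concatenation of those $\mathbf c_w(d_k)$ with $k+w-1=j$, so $n=K+W-1$.

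We speak of *repetition* when $\mathbf c_1=\dots=\mathbf c_W=\mathbf c/\sqrt W$. This is the scheme analyzed in [1, Sec. IV].

### B. Evolution Analysis

In SE, a residual variance $v_j$ in slot $j$ gives the APP decoder the observation $\sqrt{M/(v_j+\sigma^2)}\,\mathbf e_j+\mathbf z_j$. The minimum mean squared error (MMSE) of $\mathbf e_j$, given all $n$ observations, is the next value of $v_j$. Our theorems concern this recursion. Its accuracy for AMP with a general code is Assumption 1 of [1].

Suppose that the rate is $(1-\epsilon)C(s)$. We treat $M$ as real, since rounding it up only helps the decoder and $M\to\infty$ in our construction. The quantity
$$T=MC(s)=\frac{H(\mathbf d)}{n(1-\epsilon)}$$
does not depend on $s$. Define
$$G_s(v)=\frac{\ln(1+sv)}{\ln(1+s)},\qquad G_0(v)=v,\qquad 
\Psi(\boldsymbol\rho)=\frac1T I\Big(\mathbf d;\big\{\sqrt{2T\rho_j}\,\mathbf e_j+\mathbf z_j\big\}_{j\le n}\Big).$$
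The function $G_s$ is concave, with $G_s(0)=0$ and $G_s(1)=1$. With $\lambda=\ln(1+s)$,
$$G_s(v)=\int_0^1\frac{e^{t\lambda}v}{1-v+e^{t\lambda}v}\,dt.\tag{1}$$
Hence $G_s(v)$ is strictly increasing in $s$ for $0<v<1$.

We use two standard properties of parallel Gaussian channels.

**Lemma 1** ([13], [14])**.** *The function $\Psi$ is concave on $[0,\infty)^n$. Its derivative $\partial_j\Psi(\boldsymbol\rho)$ is the MMSE of $\mathbf e_j$ given the observations that define $\Psi(\boldsymbol\rho)$.*

Since $M/(v+\sigma^2)=2TG_s'(v)$, SE reads
$$v_j^0=P_j,\qquad \rho_j^t=G_s'(v_j^t),\qquad \mathbf v^{t+1}=\nabla\Psi(\boldsymbol\rho^t).\tag{2}$$
The update is an order-preserving map of the box $\mathcal P=\prod_j[0,P_j]$ into itself. Therefore $\mathbf v^t$ decreases to a limit $\mathbf v^\infty$, and $\boldsymbol\rho^t$ increases to a limit $\boldsymbol\rho^\infty$.

### C. Universality

**Definition 1.** A sequence of $n$-slot codes is *$\epsilon$-universal on $(0,S]$* if, for every $s\in(0,S]$,
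$$\mathbf v^\infty\to\mathbf 0\qquad\text{and}\qquad\Psi(\boldsymbol\rho^\infty)\to n(1-\epsilon)$$
along the sequence. Let $\epsilon_n^*(S)$ be the infimum of the attainable $\epsilon$.

The second condition says that the equivocation is a vanishing fraction of $H(\mathbf d)$. For a width-$W$ scheme we write
$$1-\epsilon=\beta\,\frac{K}{K+W-1}.\tag{3}$$
Thus $\beta=H(d_1)/T$ is the fraction of capacity attained before termination.

**Lemma 2.** *Every $\epsilon$-universal sequence satisfies $\Psi(\mathbf 1)\to n(1-\epsilon)$. For a width-$W$ scheme, this implies $\beta\le1$.*

*Proof:* We have $\rho_j^\infty\le G_s'(0)$ and $0\le\partial_j\Psi\le1$. Hence
$$n(1-\epsilon)\ge\Psi(\mathbf 1)\ge\Psi(\boldsymbol\rho^\infty)-n\big(G_s'(0)-1\big).$$
Take the limit along the sequence, and then let $s\to0$, so that $G_s'(0)\to1$. The second claim follows from $\Psi(\mathbf 1)\le\sum_jP_j=K$. ∎

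## III. Approaching Capacity at Fixed Coupling Width

### A. A Matching Condition in Two Dimensions

Choose levels $0=p_0<p_1<\dots<p_W=1$, and give $\mathbf c_w$ energy $p_w-p_{w-1}$. Once all earlier messages are known, decoding the next one lowers the variance in its $w$-th slot from at most $p_w$ to at most $p_{w-1}$.

Suppose that a message were decoded in infinitesimal layers, in an order independent of $s$. A layer with normalized powers $\alpha_w$, decoded at variances $v_w$, would waste no rate only if
$$\sum_w\frac{\alpha_ws}{1+sv_w}=\ln(1+s).$$
A rational function cannot equal the logarithm on an interval.

We therefore divide the message into two chains. Let $(a,b)\in[0,\frac12]^2$ record the fractions of the message that have been decoded from the two chains. Let $F_w(a,b)$ be the energy of $\mathbf c_w$ determined by these two prefixes.

**Definition 2.** An *exact design* of width $W$ on $[0,S]$ consists of nonnegative measures $\mu_w$ on $[0,\frac12]^2$, of mass $p_w-p_{w-1}$, with two properties.

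1. The functions $F_w(a,b)=\mu_w([0,a]\times[0,b])$ are $C^1$ in the open square.
2. For each $s\in[0,S]$ there is a curve from $(0,0)$ to $(\frac12,\frac12)$, with slope in $[\frac12,2]$, at whose interior points
$$\sum_{w=1}^W G_s'(p_w-F_w)\,\nabla F_w=(1,1).\tag{4}$$

### B. Code Construction

**Lemma 3.** *Given an exact design and $0<\beta<1$, there is a sequence of binary linear codes with BPSK modulation, each split into $W$ parts, with the following property. For every $K$, the resulting width-$W$ schemes are $\epsilon$-universal on $(0,S]$, with $\epsilon$ given by (3).*

*Proof:* Choose $\omega\in(0,\frac18)$ with $\beta<(1-\omega)(1-8\omega)$. Place a grid of small spacing $h=1/(2m)<\omega$ on the square.

*Encoder.* Each chain has $m$ segments. Segment $i$ holds $B$ bits if $[(i-1)h,ih]\subset[\omega,\frac12-\omega]$, and is empty otherwise. The total number $m'$ of nonempty segments satisfies $m'h\ge1-8\omega$. The sequence of codes is indexed by $B\to\infty$, and $T=m'B\ln2/\beta$.

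Move the mass of each $\mu_w$ to the grid by rounding both coordinates up. This preserves $F_w$ at grid points. To the point $z=(ih,jh)$, attach the Hadamard codeword of the first $i$ segments of the first chain together with the first $j$ segments of the second. This codeword lists all parities of those bits.

The part $\mathbf c_w$ concatenates these codewords. The codeword of $z$ is repeated so that it fills a fraction $\mu_w(\{z\})$ of the combined length $N$ of all parts. The symbols are $\pm N^{-1/2}$. This requires rational masses, which we arrange below.

*Discrete matching.* For each $s$, choose a monotone grid path between the corners, within distance $O(h)$ of the curve for $s$. Consider a step $z\to z'$ that adds a nonempty segment. By the slope bound, it lies in $[\omega/4,\frac12-\omega/4]^2$ when $h$ is small. Uniform continuity on this set and (4) give, for small $h$ and all $s\in[0,S]$,
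$$\sum_wG_s'\big(p_w-F_w(z)\big)\big(F_w(z')-F_w(z)\big)\ge(1-\omega)h>\frac\beta{m'}.\tag{5}$$
Fix such an $h$. Perturb the masses to rationals of total one, updating $p_w$ and $F_w$. For a small perturbation, the left side of (5) still exceeds $\beta/m'$ by a uniform margin.

*Decoding.* Fix $s$. We use induction over the messages and over the steps of the path. Suppose that the observations at $\boldsymbol\rho^t$ determine $d_1,\dots,d_{k-1}$ and the prefixes $z$ of $d_k$, with error probability $o(1)$. This is trivial at the start.

Later messages have total energy at most $p_{w-1}$ in slot $k+w-1$. Estimating every undetermined component by zero gives
$$v^{t+1}_{k+w-1}\le p_w-F_w(z)+o(1).\tag{6}$$

If the next step $z\to z'$ adds an empty segment, there is nothing to decode. Otherwise, consider the grid points that are $\le z'$ but not $\le z$. Their codewords depend only on the known prefixes and the new segment. The $2^B$ values of that segment give orthogonal signals. At $\boldsymbol\rho^{t+1}$, their common squared norm is
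$$2T\sum_w\rho^{t+1}_{k+w-1}\big(F_w(z')-F_w(z)\big).$$
By (5) and (6), this exceeds $2B\ln2$ by a fixed factor greater than one for large $B$.

The maximum of $2^B$ standard normal variables is at most $(1+o(1))\sqrt{2B\ln2}$ with high probability. Correlation detection therefore finds the new segment with error probability $o(1)$. Earlier segments remain decodable because $\boldsymbol\rho^{t+1}\ge\boldsymbol\rho^t$.

After at most $2mK$ steps, all messages are determined with error probability $o(1)$. Thus $\mathbf v^\infty\to\mathbf0$, and Fano's inequality gives the second condition of Definition 1. ∎

The path is used only in the analysis. The APP decoder does not need to know it.

### C. Existence of Exact Designs

We obtain exact designs by correcting a fixed decoding order that is approximately matched. A *schedule* consists of smooth functions $V_w$ on $[0,1]$ with
$$V_w(0)=p_w,\qquad V_w(1)=p_{w-1},\qquad V_w'<0.$$
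For $\boldsymbol\theta\in[0,1]^W$, put
$$\Gamma_s(\boldsymbol\theta)=\sum_w\big[G_s(p_w)-G_s(V_w(\theta_w))\big].$$
For every $s$ we have $\Gamma_s(\mathbf0)=0$ and, by telescoping, $\Gamma_s(\mathbf1)=1$.

Let $\ell(r)=r(1-r)$. Given smooth functions $\alpha_w,\gamma_w$ on $[0,1]$ and a small $\kappa>0$, set
$$\theta_w=r+\kappa^3\ell(r)\big[\zeta+u\alpha_w(r)-\gamma_w(r)\big].\tag{7}$$
Let $\tau=\tau(s)$ be a smooth reparametrization of $[0,S]$ by an interval $I\subset[-1,1]$, and let $f$ be smooth on $I$. For a constant $A\ge2$, define the remainder $\mathcal R(r,\tau,\zeta,u)$ on $[0,1]\times I\times[-3A,3A]^2$ by
$$\Gamma_s(\boldsymbol\theta)=r+\kappa^3\ell(r)\big[\zeta+u\tau-f(\tau)+\mathcal R\big].\tag{8}$$
For small $\kappa$ we have $|\theta_w-r|\le\ell(r)$, so $\theta_w\in[0,1]$. The remainder is smooth because $\Gamma_s(\boldsymbol\theta)-r$ vanishes at $r=0$ and $r=1$.

Below, $\|\cdot\|_{C^2}$ is the largest absolute value of a function and its partial derivatives up to order two.

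**Lemma 4.** *There is an absolute constant $c_0$ such that an exact design of width $W$ on $[0,S]$ exists whenever*
$$|V_w''|\le A|V_w'|,\qquad \|\alpha_w\|_{C^2},\ \|\gamma_w\|_{C^2},\ \|f\|_{C^2}\le A,\qquad f''\ge1/A,$$
$$\kappa\le A^{-c_0},\qquad\|\mathcal R\|_{C^2}\le A^{-c_0}.$$

*Proof:* See Appendix A. ∎

**Lemma 5.** *There are absolute constants $c$ and $S_0>0$ such that exact designs on $[0,S]$ exist*

*(a) for every $S$, with $W\le(2+\ln(1+S))^c$;*

*(b) for $S\le S_0$, with $W=3$.*

*Proof:* See Appendix B. ∎

### D. Achievable Rate

**Theorem 1.** *For every $S>0$ there is a width $W\le(2+\ln(1+S))^c$ with the following property. For every $0<\beta<1$, there is a sequence of BPSK-modulated binary linear codes whose width-$W$ schemes are, for every $K$, universal on $(0,S]$ in the sense of Definition 1 at the rates*
$$\beta\,\frac{K}{K+W-1}\,C(s).$$
*For $S\le S_0$, one can take $W=3$.*

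*Proof:* Combine Lemmas 3 and 5. ∎

By Lemma 2, no width-$W$ scheme is universal with $\beta>1$. Theorem 1 therefore attains the supremum for its width, at every chain length $K$.

**Remark 1.** Replacing a code by a normalized direct sum of independent copies, with $M$ scaled accordingly, leaves (2) unchanged. The block length can thus grow with $B$ fixed, and the APP decoder then works separately on blocks of fixed size. That size is large, and we make no claim about short codes.

## IV. Lower Bounds on the Gap to Capacity

### A. Potential Function Analysis

For an arbitrary $n$-slot code and $\mathbf v\in\mathcal P$, define
$$\Psi^*(\mathbf v)=\sup_{\boldsymbol\rho\ge0}\big[\Psi(\boldsymbol\rho)-\boldsymbol\rho\cdot\mathbf v\big],\qquad
U_s(\mathbf v)=\sum_jG_s(v_j)+\Psi^*(\mathbf v)-n(1-\epsilon).$$
Potentials for coupled recursions are standard [15], and part (c) below is the descent property of the concave-convex procedure [16]. We exploit the fact that $U_s-U_{s'}$ does not depend on the code.

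**Lemma 6.** *For an $\epsilon$-universal sequence on $(0,S]$, the following hold.*

*(a) $\Psi^*(\mathbf P)=0$, and $U_s(\mathbf P)\le n\epsilon$ for every $s$.*

*(b) $U_0\ge-o(1)$ uniformly on $\mathcal P$.*

*(c) Start the update (2) at any point of $\mathcal P$, and join successive iterates by line segments. On this path, $U_s$ never exceeds its initial value. The $t$-th iterate is at most $\mathbf v^t$ in every coordinate.*

*Proof:* Part (a) follows from $\Psi(\mathbf0)=0$, $\partial_j\Psi\le P_j$ and $G_s\le1$. For (b), take $\boldsymbol\rho=\mathbf1$ in the supremum and apply Lemma 2.

For (c), let $\rho_j=G_s'(v_j)$ and $\mathbf v^+=\nabla\Psi(\boldsymbol\rho)$. Concavity of $\Psi$ gives
$$\Psi^*(\mathbf v^+)+\boldsymbol\rho\cdot\mathbf v^+=\Psi(\boldsymbol\rho)\le\Psi^*(\mathbf v)+\boldsymbol\rho\cdot\mathbf v.$$
On the segment from $\mathbf v$ to $\mathbf v^+$, the convex function $\Psi^*(\mathbf x)+\boldsymbol\rho\cdot\mathbf x$ is therefore largest at $\mathbf v$. The concave function $\sum_jG_s(x_j)-\boldsymbol\rho\cdot\mathbf x$ is also largest at $\mathbf v$. Adding the two proves the first claim. The second holds because the update preserves order. ∎

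### B. Arbitrary Codes

Define
$$\Delta(S)=\max_{0\le v\le1}\big[G_S(v)-v\big],\qquad
\Lambda(S)=\sup\sum_{i=1}^m\max_{0\le v\le1}\big[G_{s_i}(v)-G_{s_{i-1}}(v)\big],$$
where the supremum is over all $0=s_0<\dots<s_m\le S$. Thus $\Lambda(S)$ is the length of the curve $s\mapsto G_s$ in the uniform norm, and $\Lambda(S)\ge\Delta(S)>0$.

**Theorem 2.** *For every $n$, $\epsilon_n^*(S)\ge\Delta(S)/n$. Moreover,*
$$\liminf_{n\to\infty}n\,\epsilon_n^*(S)\ge\Lambda(S)\ge\tfrac12\log_2\log_2(1+S)-2.$$

*Proof:* Suppose that a sequence is $\epsilon$-universal with $n\epsilon<\Delta(S)$. Let $x$ attain the maximum in $\Delta(S)$. Then $\epsilon<\Delta(S)\le1-x$. Since $\sum_jP_j\ge\Psi(\mathbf1)$, Lemma 2 shows that some $P_j$ exceeds $x$ for codes far along the sequence.

The SE path at SNR $S$ must then pass through a point with $v_j=x$. At that point,
$$U_0\le U_S-\Delta(S)\le n\epsilon-\Delta(S)<0.$$
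This contradicts Lemma 6(b) and proves the first claim.

For the second claim, fix $0=s_0<\dots<s_m\le S$. Let $x_i\in(0,1)$ attain the maximum $\Delta_i$ of $G_{s_i}-G_{s_{i-1}}$, and put $\Lambda'=\sum_i\Delta_i$. Choose $y\in(\max_ix_i,1)$. Let $g>0$ be the minimum of $G_{s_i}(v)-v$ over $i\ge1$ and $v\in[x_i,y]$. We show that $n\epsilon\ge\Lambda'$ whenever
$$n>\frac{\Lambda'}{1-y}+\frac{m\Lambda'}g.$$

Suppose otherwise. Take a code so far along the sequence that $U_0>n\epsilon-\Lambda'$ on $\mathcal P$, and that SE at each $s_i$ ends below $x_i$ in every slot. Two facts follow.

- The bound on $U_0(\mathbf P)$ gives $\sum_j(1-P_j)<\Lambda'$. Hence more than $m\Lambda'/g$ coordinates of $\mathbf P$ exceed $y$.
- Wherever $U_{s_i}\le n\epsilon$, we have $\sum_j[G_{s_i}(v_j)-v_j]<\Lambda'$. Hence fewer than $\Lambda'/g$ coordinates lie in $[x_i,y]$.

Start at $\mathbf P$ and perform stages $i=m,m-1,\dots,1$. In stage $i$, mark the coordinates that exceed $y$. Follow the path of Lemma 6(c) at SNR $s_i$ until a marked coordinate first reaches $x_i$.

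During this stage, $U_{s_i}$ stays at most its initial value. At the stopping point, $U_{s_{i-1}}\le U_{s_i}-\Delta_i$. The potential in use is therefore always at most $n\epsilon$.

All marked coordinates are at least $x_i$ at the stopping point. By the second fact, fewer than $\Lambda'/g$ of them have ceased to exceed $y$. By the first fact, every stage thus has a marked coordinate.

After the last stage, $U_0\le n\epsilon-\Lambda'$, a contradiction. Taking the supremum over partitions gives the bound by $\Lambda(S)$.

Finally, use the SNRs $\bar s_i=2^{2^i}-1$ with $2\le i\le\bar m=\lfloor\log_2\log_2(1+S)\rfloor$. At $v=1/\bar s_{i-1}$,
$$G_{\bar s_i}(v)\ge\tfrac12,\qquad G_{\bar s_{i-1}}(v)=2^{1-i}.$$
Summing over $3\le i\le\bar m$ gives $\Lambda(S)\ge(\bar m-3)/2$, which is trivially true for $\bar m<3$. ∎

**Corollary 1.** *For fixed $S$, $\epsilon_n^*(S)=\Theta(1/n)$. Every width with the property in Theorem 1 satisfies $W\ge1+\Lambda(S)$.*

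*Proof:* For such a width, letting $\beta\to1$ in (3) gives $n\epsilon_n^*(S)\le W-1$ for all $n\ge W$. Apply Theorem 2. ∎

### C. Coupling by Repetition

Put
$$\eta=\min_{0\le v\le1}|G_S''(v)|=\frac{S^2}{(1+S)^2\ln(1+S)}\in(0,1].$$

**Theorem 3.** *Consider an $\epsilon$-universal sequence of repetition schemes on $(0,S]$, with arbitrary underlying codes. If $K\ge3W$, then*
$$\beta\le1-\frac{\eta}{16W}.$$
*For all $K$ and $W$,*
$$\epsilon\ge\frac14\sqrt{\frac\eta n}-\frac1n.$$

*Proof:* Let $\psi(\rho)\in[0,1]$ be the MMSE of $\mathbf c$ given $\sqrt{2T\rho}\,\mathbf c+\mathbf z$. At SNR $S$, recursion (2) becomes
$$\bar\rho_k=\frac1W\sum_{w=1}^WG_S'(v_{k+w-1}),\qquad
v_j^+=\frac1W\sum_{\substack{1\le k\le K\\ j-W<k\le j}}\psi(\bar\rho_k).$$
Since $\Psi(\mathbf1)=K\int_0^1\psi$, Lemma 2 gives $\int_0^1(1-\psi)\to1-\beta$.

Suppose that $K\ge3W$ and $1-\beta<\eta/(16W)$. Put $q_i=1-\psi\big(1-\eta i/(4W)\big)$. Because $1-\psi$ is nondecreasing, $q_1\ge\dots\ge q_W$. For codes far along the sequence,
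$$\sum_{i=1}^Wq_i\le\frac{4W}\eta\int_0^1(1-\psi)<\frac14.\tag{9}$$

Slot $j$ carries $N_j=\min(j,W,n+1-j)$ messages. We claim that SE preserves the inequalities
$$v_j\ge\frac{N_j-\frac14}W\qquad\text{for all }j.\tag{10}$$
They hold initially. Put $i_k=\min(k,K+1-k,W)$. For $k\le(K+1)/2$,
$$N_{k+w-1}=w+\min(i_k-1,W-w).$$
Assuming (10), we obtain
$$\bar\rho_k\le\frac1W\sum_{w=1}^W\left[G_S'\Big(\frac{w-\frac12}W\Big)-\frac\eta W\Big(\frac14+\min(i_k-1,W-w)\Big)\right]\le1-\frac{\eta\,i_k}{4W}.$$
For the last step, the midpoint sum of the convex function $G_S'$ is at most $\int_0^1G_S'=1$. Also, the average of $\min(i_k-1,W-w)$ over $w$ is at least $(i_k-1)/2$. By symmetry, the resulting bound on $\bar\rho_k$ holds for every $k$.

Hence $\psi(\bar\rho_k)\ge1-q_{i_k}$. Because $K\ge3W$, the values $i_k<W$ among the messages of one slot are distinct. The sum of $q_{i_k}$ over that slot is thus at most $\sum_iq_i$. By (9), the inequalities (10) are preserved. They prevent $\mathbf v^\infty\to\mathbf0$, which proves the first claim.

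By (3) and $\beta\le1$, we have $\epsilon\ge1-\beta$ and $\epsilon+1/n\ge W/n$. If $K\ge3W$, multiplying these bounds gives $(\epsilon+1/n)^2\ge\eta/(16n)$. If $K<3W$, then $\epsilon+1/n\ge W/n>1/4$. The second claim holds in both cases. ∎

**Remark 2.** The orders in Theorem 3 are attained by the familiar message-by-message decoding argument; compare [5]. Take $\mathbf c$ to be a single Hadamard codeword. The induction in Lemma 3 succeeds if $\beta<W^{-1}\sum_wG_s'(w/W)$, and this sum is at least $1-G_S'(0)/W$. Choosing $W$ of order $\sqrt n$ gives $\epsilon=O(n^{-1/2})$.

## V. Conclusions

Under SE and a per-slot power constraint, the optimal universal gap on $(0,S]$ is $\Theta(1/n)$, and a fixed coupling width attains it. The optimum for equal-weight repetition is $\Theta(n^{-1/2})$. Sending different encodings in different slots therefore gives an improvement that no choice of repeated code can match. This agrees with the experiment in [1], although we have not analyzed the particular interleaved code used there.

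The dependence of the least width on $S$ remains open, between order $\log\log S$ and a power of $\log S$. We have not computed $c$ or $S_0$. Our lower bounds use the fact that the SNR range extends down to zero.

## Appendix A: Proof of Lemma 4

Put $\epsilon_0=A^{-c_0}$. In this proof, $O(\cdot)$ hides a power of $A$ whose exponent is absolute and independent of $c_0$. We take $c_0$ sufficiently large. Subscripts $r,\tau,\zeta,u,\xi,a,b$ denote partial derivatives.

### A. Solving the Matching Equations

Let $\mathcal B=\zeta+u\tau-f(\tau)+\mathcal R$ be the bracket in (8). The equations $\mathcal B=\mathcal B_\tau=0$ are equivalent to
$$u=f'(\tau)-\mathcal R_\tau,\qquad\zeta=f(\tau)-\tau f'(\tau)+\tau\mathcal R_\tau-\mathcal R.$$
For fixed $(r,\tau)$, the right sides define a contraction of $[-3A,3A]^2$ into its interior. There is thus a unique solution, and it is smooth in $(r,\tau)$. Differentiation gives
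$$u_\tau=f''+O(\epsilon_0)\in\Big[\frac1{2A},2A\Big],\qquad u_r=O(\epsilon_0).$$

We may therefore use $(r,u)$ as coordinates, with $\tau=\tau(r,u)$ and $\zeta=\zeta(r,u)$. Then $\tau_u\in[1/(2A),2A]$ and $\tau_r=O(\epsilon_0)$. Differentiating $\mathcal B=0$ and using $\mathcal B_\tau=0$ yields
$$\zeta_u=-\frac{\tau+\mathcal R_u}{1+\mathcal R_\zeta},\qquad\zeta_r=-\frac{\mathcal R_r}{1+\mathcal R_\zeta}.$$
One more differentiation shows that
$$\|\zeta\|_{C^2}=O(1),\qquad\zeta_{uu}=-\tau_u+O(\epsilon_0)\le-\frac1{4A}.\tag{11}$$

For $0<r<1$, change coordinates by
$$\xi=\kappa^2\ell(r)u,\qquad a=\frac{r+\xi}2,\qquad b=\frac{r-\xi}2.$$
Define the curve for $s$ by $\tau(r,u)=\tau(s)$. It joins $(0,0)$ to $(\frac12,\frac12)$. Along it, $d\xi/dr=O(\kappa^2)$, so its slope lies in $[\frac12,2]$.

These curves fill a lens-shaped region $\Omega$. On $\Omega$, define
$$F_w=p_w-V_w(\theta_w),$$
with $\theta_w$ given by (7). This function tends to $0$ and to $p_w-p_{w-1}$ at the two corners.

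Fix $s$. By (8),
$$\Gamma_s(\boldsymbol\theta)-(a+b)=\kappa^3\ell(r)\,\mathcal B\big(r,\tau(s),\zeta(r,u),u\big)\qquad\text{on }\Omega.$$
Both $\mathcal B$ and $\mathcal B_\tau$ vanish identically when their second argument is $\tau(r,u)$. Hence the right side and its gradient vanish on the curve for $s$. Since $\nabla\Gamma_s=\sum_wG_s'(p_w-F_w)\nabla F_w$, this proves (4).

### B. Positivity

Fix $w$ and drop it from the notation. Write $\theta=r+\kappa^3\ell g$, where $g=\zeta+u\alpha-\gamma$ is a function of $(r,u)$. By (11), $\|g\|_{C^2}=O(1)$ and $g_{uu}=\zeta_{uu}$.

In the coordinates $(r,\xi)$, we have $u_\xi=1/(\kappa^2\ell)$ and $u_r=-u\ell'/\ell$. Therefore
$$\theta_\xi=\kappa g_u,\qquad\theta_r=1+\kappa^3\big[\ell'(g-ug_u)+\ell g_r\big],$$
$$\theta_{\xi\xi}=\frac{\zeta_{uu}}{\kappa\ell},\qquad\theta_{rr}=O\Big(\frac{\kappa^3}\ell\Big).$$

Now $\partial_a=\partial_r+\partial_\xi$ and $\partial_b=\partial_r-\partial_\xi$. Thus $\theta_a,\theta_b=1+O(\kappa)$, and $F_a,F_b$ are positive and bounded. Moreover,
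$$F_{ab}=|V'|(\theta_{rr}-\theta_{\xi\xi})-V''\theta_a\theta_b\ge\frac{|V'|}\ell\Big(\frac1{4A\kappa}-O(1)\Big)>0.$$

### C. The Measures

Describe $\Omega$ by $b_-(a)\le b\le b_+(a)$, or equivalently by $a_-(b)\le a\le a_+(b)$. Let $\mu$ be the sum of three nonnegative measures:

- density $F_{ab}$ on $\Omega$;
- density $F_a(a,b_-(a))$ on the axis $b=0$;
- density $F_b(a_-(b),b)$ on the axis $a=0$.

These measures are finite because $F_a$ and $F_b$ are bounded.

Let $\widetilde F$ be the distribution function of $\mu$. Integrating $F_{ab}$ in $b$ gives $\widetilde F_a(a,b)=F_a(a,\bar b)$, where $\bar b$ is the point of $[b_-(a),b_+(a)]$ nearest to $b$. The symmetric formula holds for $\widetilde F_b$.

Hence $\widetilde F$ is $C^1$ in the open square and has the same gradient as $F$ on $\Omega$. Both functions tend to zero at the origin, so they agree on $\Omega$. The total mass is their value at the upper corner, which is $p_w-p_{w-1}$. ∎

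## Appendix B: Proof of Lemma 5

### A. Arbitrary SNR Range

It suffices to treat $S\ge2$, since the design for $S=2$ covers smaller ranges. Put $L=\ln(1+S)$ and $\lambda=\ln(1+s)\in[0,L]$. Call a quantity *moderate* if its absolute value is at most a fixed power of $2+L$.

Let $\nu(x)=(e^{Lx}-1)/S$ be the inverse of $G_S$. Choose
$$V_w(\theta)=\nu\Big(\frac{w-\theta}W\Big),\qquad\alpha_w=\frac wW,\qquad\gamma_w=\Big(\frac wW\Big)^2.$$
Then $|V_w''|\le L|V_w'|$. Define
$$Y(\lambda,x)=\frac{e^\lambda\nu(x)}{1-\nu(x)+e^\lambda\nu(x)},\qquad Q(\lambda,x)=G_s(\nu(x)).$$
By (1), $Q=\int_0^1Y(t\lambda,x)\,dt$.

The denominator of $Y$ is at least $\max(1,e^\lambda\nu)$. Also, $\nu^{(j)}=L^j(\nu+1/S)$ for $j\ge1$, and $e^\lambda/S\le2$. Any partial derivative of the numerator or denominator, of order $j$ in $x$, is therefore at most $3L^j$ times the denominator. It follows that all derivatives of $Q$ of any fixed order are moderate.

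*The function $f$.* Let $X$ have the probability density $Q_x(\lambda,\cdot)$ on $[0,1]$, and write $Y=Y(\lambda,X)$. Put
$$m_i(\lambda)=\mathrm EX^i,\qquad D_q=\det\big[\mathrm EX^iY^j\big]_{0\le i,j<q}.$$
The density is proportional to $\nu'(x)/(1+s\nu(x))$. Differentiating $(1+s\nu)^{-1}$ once or twice in $\lambda$ multiplies it by $-Y$ or by $2Y^2-Y$, respectively. Column operations in the Wronskians of $(1,m_1)$ and $(1,m_1,m_2)$ then give
$$m_1'=-D_2,\qquad m_1'm_2''-m_1''m_2'=-2D_3.$$

For independent copies $(X_i,Y_i)$, the Cauchy–Binet and Vandermonde formulas give
$$D_q=\frac1{q!}\,\mathrm E\prod_{1\le i<j\le q}(X_j-X_i)(Y_j-Y_i).$$
The integrand is nonnegative because $Y$ increases with $X$.

Let $Z=(1+s)\nu(X)$. On $0\le Z\le1$ we have $1+s\nu\le2$. There the density of $Z$ is at least $(1-e^{-\lambda})/(2\lambda)\ge1/(2+2L)$, and
$$\frac{dX}{dZ}=\frac S{L(1+s+SZ)}\ge\frac1{3L},\qquad\frac{dY}{dZ}=\frac1{(1+s\nu)^2}\ge\frac14.$$
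Restrict the $i$-th copy of $Z$ to $[(2i-1)/6,\,2i/6]$. This shows that $D_2$ and $D_3$ are positive, with moderate reciprocals.

We can now set $\tau=m_1(\lambda)$ and $f(\tau)=m_2(\lambda)$. Then $f''=2D_3/D_2^3>0$. The quantities $\|f\|_{C^2}$ and $1/f''$ are moderate, as are the first two derivatives of $\lambda(\tau)$. The first line of hypotheses in Lemma 4 thus holds with a moderate $A$, independent of $W$. Fix $\kappa=A^{-c_0}$.

*The remainder.* Let $\theta(x)=r+\kappa^3\ell(r)(\zeta+ux-x^2)$, so that $\theta_w=\theta(w/W)$. Then
$$\Gamma_s(\boldsymbol\theta)=\frac1W\sum_{w=1}^W\theta_w\int_0^1Q_x\Big(\lambda,\frac{w-t\theta_w}W\Big)dt.$$
Up to shifts of at most $1/W$ in the argument of $Q_x$, this is a Riemann sum for
$$\int_0^1\theta(x)Q_x(\lambda,x)\,dx=r+\kappa^3\ell(r)\big[\zeta+u\tau-f(\tau)\big].$$

Let $\mathcal D$ be the difference between the sum and the integral. By the bounds on $Q$, the function $W\mathcal D$ and its derivatives in $(r,\lambda,\zeta,u)$ up to order three are moderate. Since $\mathcal D$ vanishes at $r=0$ and $r=1$,
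$$\kappa^3\mathcal R=\frac{\mathcal D}r+\frac{\mathcal D}{1-r}=\int_0^1\big[\mathcal D_r(tr)-\mathcal D_r(1-t+tr)\big]dt.$$
After changing from $\lambda$ to $\tau$, we conclude that $W\|\mathcal R\|_{C^2}$ is moderate. A moderate $W$ therefore gives $\|\mathcal R\|_{C^2}\le A^{-c_0}$, and Lemma 4 applies.

### B. Width Three

For $t=1-2r\in[-1,1]$, define
$$q(x)=x^2-tx+\frac{t^2}2-\frac5{12},\qquad x_0=\frac{5t}4-\frac{t^3}2,\qquad\chi(x)=xq(x)-\frac{x-x_0}3.$$
Direct expansion gives $\partial_t\chi=-q$ and
$$q(x_0)=\frac{(t^2-1)^3}4+\frac{t^2}{16}-\frac16<0.$$
Thus $q$ has roots $x_-<x_0<x_+$, and $\chi(x_-)>0>\chi(x_+)$. The cubic $\chi$ consequently has three simple roots, with $x_1<x_-<x_2<x_+<x_3$. They satisfy
$$\frac{dx_w}{dt}=\frac{q(x_w)}{\chi'(x_w)}>0.$$

The roots are $(-\frac12,\frac12,1)$ at $t=1$ and $(-1,-\frac12,\frac12)$ at $t=-1$. Hence $V_w(r)=(1+x_w)/2$ is a schedule with levels $0,\frac14,\frac34,1$.

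Newton's identities give
$$\sum_wx_w=t,\qquad\sum_wx_w^2=\frac32,\qquad\sum_wx_w^3=t.$$
So $\sum_wg(V_w(r))$ is affine in $r$ for every polynomial $g$ of degree at most three. The coefficient of $s^i$ in $G_s(v)$ is a polynomial in $v$ of degree exactly $i+1$. Together with the values of $\Gamma_s$ at $\mathbf0$ and $\mathbf1$, this yields
$$\Gamma_s(r\mathbf1)=r+s^3\ell(r)J(r,s)\tag{12}$$
for a smooth function $J$ on $[0,1]^2$.

Put $\omega_w(r,s)=G_s'(V_w(r))\,|V_w'(r)|$. Differentiating (12) in $r$ gives $\sum_w\omega_w=1+O(s^3)$. The three values $V_w(r)$ are distinct, so a Vandermonde system has smooth solutions $\alpha_w(r),\gamma_w(r)$ with
$$\sum_w\omega_w\alpha_w=s+O(s^3),\qquad\sum_w\omega_w\gamma_w=s^2+O(s^3).$$
Each remainder here is $s^3$ times a smooth function.

Take $\tau=s$ and $f(\tau)=\tau^2$. For $S\le1$, the first line of hypotheses in Lemma 4 holds with an absolute constant $A$. Taylor expansion of $\Gamma_s$ about $r\mathbf1$ gives
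$$\mathcal R=\kappa^{-3}s^3J+s^3J_1+\kappa^3J_2,$$
where $J_1$ and $J_2$ have bounded $C^2$ norms, uniformly for small $\kappa$. On $0\le s\le S$, therefore,
$$\|\mathcal R\|_{C^2}=O\big(S\kappa^{-3}+\kappa^3\big).$$
Choose $\kappa$ small, and then $S_0$ small. Lemma 4 applies for all $S\le S_0$. ∎
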